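\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\pushsum}{\textsc{Push-Sum}}
\newcommand{\pushdg}{\textsc{Push-DIGing}}
\newcommand{\mgpushdg}{\textsc{MG-Push-DIGing}}
\allowdisplaybreaks

\title{A Short Proof of the Optimal Rate for Decentralized Optimization over Digraphs}
\author{Claude}
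\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Huang, Xin, and Yuan determined, up to logarithmic factors, the optimal rate of decentralized stochastic non-convex optimization with column-stochastic mixing matrices. This paper gives a short, self-contained proof of both halves of their result. For the upper bound, we solve the \pushdg{} recursion in closed form and apply the push-sum normalization once, at the end. The gradient-tracking error, which occupies most of the original analysis, never appears. The argument also lowers the dependence of the transient time on the equilibrium skewness from $\kappa_\pi^{14}$ to $\kappa_\pi^{4}$. For the lower bound, a single instance, built from an elementary function of two variables, yields both the noise term and the network term.
\end{abstract}

\section{Introduction}

We study $n$ nodes that cooperate over a directed network to solve
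\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The losses $f_i$ are $L$-smooth. They need not be convex or similar to one another. Node $i$ can sample stochastic gradients of $f_i$ with variance at most $\sigma^2$, and the nodes communicate through a column-stochastic matrix $W$. We write $\Delta$ for a bound on the initial optimality gap.

\subsection{The optimal rate is known}
Liang, Huang, Xin, and Yuan \cite{LHXY} measure $W$ by its generalized spectral gap $1-\beta_\pi$ and its equilibrium skewness $\kappa_\pi$, both recalled in Sec.~\ref{sec:metrics}. Their main result is that the best achievable bound on $\EE\|\nabla f\|^2$ after $K$ rounds is, up to logarithmic factors,
\begin{equation}\label{eq:optimal}
\frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\frac{(1+\ln\kappa_\pi)L\Delta}{(1-\beta_\pi)K}.
\end{equation}
It consists of three theorems.\footnote{Statement numbers and exponents quoted from \cite{LHXY} refer to its arXiv text.} Theorem~1 is the lower bound. Theorem~2 says that \pushdg{} \cite{NOS} has the rate
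\begin{equation}\label{eq:old}
\frac{\sigma}{\sqrt{nK}}+\frac{\kappa_\pi^{2}\beta_\pi^{4/3}\sigma^{2/3}}{(1-\beta_\pi)K^{2/3}}+\frac{\kappa_\pi^{7}\beta_\pi}{(1-\beta_\pi)^2K}+\frac1K,
\end{equation}
where $L$, $\Delta$, and the initial gradients count as constants. Theorem~3 deduces that a multi-gossip variant, \mgpushdg, attains \eqref{eq:optimal}.

\subsection{Its proof remains long}
The proof of \eqref{eq:old} in \cite{LHXY} takes eight lemmas in addition to an analysis of \pushsum. It couples the consensus error, the tracking error, and the gradient increments. It then expands the squared tracking error and bounds the resulting cross terms, in which the tracker is correlated with the noise.

The lower bound rests on three imported results: the entire noise term, the properties of the hard function of \cite{CDHS,ACDFSW}, and a splitting of that function \cite{HCYY}. It also needs a discriminant computation to find $\beta_\pi$ for the hard network. This suggests two questions.
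\begin{itemize}
\item Can \pushdg{} be analyzed without estimating its tracking error?
\item Can both terms of the lower bound be derived briefly from first principles?
\end{itemize}

\subsection{Main results}
The answer to both is yes. We reprove all three theorems and keep their numbering. The proofs use only textbook facts. Table~\ref{tab:compare} compares the two routes.

\subsubsection{Lower bound}
The hard objective is a chain of copies of $\ell(s,t)=\sqrt{1+(\psi(s)-t)^2}-\psi(s)$, where $\psi$ is a cubic step. Its properties can be read off from its two partial derivatives. We place the chain on the network of \cite{LHXY} and add gradient noise, so that one choice of the chain length gives both terms of \eqref{eq:optimal}. On zero-sum vectors that network acts as a scaled cyclic shift, which gives $\beta_\pi$ in one line.

\subsubsection{\pushdg{} and the optimal algorithm}
Before normalization, \pushdg{} is a time-invariant linear recursion driven by the stochastic gradients $\vg^{(l)}$. Its solution is
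\begin{equation}\label{eq:closed}
\vx^{(k)}=W^k\vx^{(0)}-\gamma kW^k\vg^{(0)}-\gamma\sum_{l=1}^{k-1}(k-l)W^{k-l+1}\big(\vg^{(l)}-\vg^{(l-1)}\big).
\end{equation}
The consensus error is the image of \eqref{eq:closed} under one deterministic matrix $P^{(k)}$, and $\|P^{(k)}W^m\|\le2\kappa_\pi\beta_\pi^m$ for $1\le m\le k$. The triangle inequality then bounds this error, and the usual descent step finishes the proof. The result is \eqref{eq:old} with $\kappa_\pi^{2/3}$ in place of $\kappa_\pi^2$ and $\kappa_\pi$ in place of $\kappa_\pi^7$.

\begin{table}[t]
\centering
\caption{The proofs in \cite{LHXY} and in this paper.}\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Reference \cite{LHXY} & This paper\\
\midrule
Lemmas on \pushdg{} before the descent step & seven & one\\
Tracking error and its cross terms & estimated & absent\\
Transient time of \pushdg & $n^3\kappa_\pi^{14}/(1-\beta_\pi)^6$ & $n^3\kappa_\pi^{4}/(1-\beta_\pi)^6$\\
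\midrule
Hard instances & two (one by citation) & one\\
Results imported for the lower bound & three & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Unrolling gradient tracking is not a new idea. The closest work is that of Alghunaim, Cai, and Sayed \cite[Sec.~4.1]{ACS}. For doubly-stochastic matrices and strongly convex losses, they write the disagreement as an exact convolution. They control gradient perturbations by the $\ell_1$ norm of its kernel and noise by the $\ell_2$ norm, as we do. Identity \eqref{eq:closed} is a column-stochastic counterpart of their formula.

For row-stochastic matrices, \cite{LCLY} uses rolling sums to pass from the gradient increments to the tracking error and then to the consensus error. Multi-step arguments also appear in \cite{KLS,LLY}. Closing the estimate by a small-gain argument goes back to \cite{NOS}, and our descent step is the standard one \cite{XKK}. The lower bound on the push-sum weights that we use is from \cite{LHXY}. Our addition is Lemma~\ref{lem:push}, applied after unrolling, which removes the time-varying weights from the recursion altogether.

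On the lower-bound side, zero-chains and the use of the first small coordinate come from \cite{CDHS}. The Bernoulli oracle comes from \cite{ACDFSW}. Distributing alternate links to different nodes goes back to \cite{AS}, and \cite{LD,YHCZZP,HY} prove non-convex network lower bounds with a separate instance for each term. The hard matrix and the placement of the links are those of \cite{LHXY}. Our link function replaces the symmetrized product used in \cite{CDHS}; a piecewise polynomial version of that product appears in \cite{PTJ}.

\subsection{Notations}
A bold symbol such as $\vx\in\RR^{n\times d}$ has the local vectors $x_i^\top$ as its rows, and $\bar x:=n^{-1}\sum_ix_i$. The matrix $\nabla f(\vx)$ has rows $\nabla f_i(x_i)^\top$. We write $\one$ for the all-ones vector, $J:=\one\one^\top/n$, and $[x]_j$ for the $j$-th coordinate of $x$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a random $\vz\in\RR^{n\times d}$ we use the norm
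\[
\rms{\vz}:=\big(n^{-1}\EE\|\vz\|_F^2\big)^{1/2}.
\]
The symbol $\lesssim$ hides only absolute constants. We take $L,\Delta>0$ and read $1/0$ as $+\infty$.

\section{The metrics and push-sum}\label{sec:metrics}

\subsection{Spectral gap and equilibrium skewness}
By the Perron--Frobenius theorem, a primitive column-stochastic matrix $W$ has a unique positive vector $\pi$ with $W\pi=\pi$ and $\one^\top\pi=1$. Let $\Pi:=\mathrm{diag}(\pi)$, and let $\overline\pi$ and $\underline\pi$ be the largest and smallest entries of $\pi$. The two metrics, due to \cite{XSKK} and \cite{LHXY} respectively, are
\[
\beta_\pi:=\big\|\Pi^{-1/2}(W-\pi\one^\top)\Pi^{1/2}\big\|,\qquad \kappa_\pi:=\overline\pi/\underline\pi .
\]
Thus $\beta_\pi$ is the operator norm of $W-\pi\one^\top$ with respect to $\|z\|_\pi:=\|\Pi^{-1/2}z\|$.

\begin{assumption}[\textsc{Mixing matrix}]\label{ass:W}
As in \cite{LHXY}, $W$ is a primitive non-negative matrix with $\one^\top W=\one^\top$ and $\beta_\pi<1$.
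\end{assumption}

\subsection{One estimate for push-sum}
\pushsum{} \cite{KDG} divides the value held by node $i$ at time $k$ by the $i$-th entry of $v^{(k)}:=W^k\one$. Put $V^{(k)}:=\mathrm{diag}(v^{(k)})$. The matrix
\[
P^{(k)}:=(V^{(k)})^{-1}-J
\]
maps the unnormalized values to the deviations of the normalized values from the true average. The next lemma is the only estimate on the network that the upper bounds need. It is proved in Appendix~\ref{app:push}.

\begin{lemma}\label{lem:push}
Under Assumption~\ref{ass:W}, we have $P^{(k)}W^k\one=0$ and $\|P^{(k)}W^m\|\le2\kappa_\pi\beta_\pi^m$ for all $1\le m\le k$.
\end{lemma}

\subsection{A skewed network}
The lower bound uses the following network from \cite{LHXY}. Its properties are verified in Appendix~\ref{app:matrix}.

\begin{proposition}\label{prop:matrix}
For $n\ge2$ and $0<\tilde\beta\le1-1/n$, there is a matrix $W$ satisfying Assumption~\ref{ass:W} in which each node $i\ge2$ receives only from node $i-1$, and
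\[
\beta_\pi=\tilde\beta,\qquad \ln\kappa_\pi\ge\frac{n(1-\beta_\pi)}2,\qquad \frac{\beta_\pi(1+\ln\kappa_\pi)}{1-\beta_\pi}\le3n .
\]
\end{proposition}

\section{Lower bound}

\subsection{Assumptions}
We work with the problem and algorithm classes of \cite{LHXY}.

\medskip\noindent\textbf{Function class.} The class $\mathcal F_{\Delta,L}$ contains the losses, in any dimension, that obey the following condition.

\begin{assumption}[\textsc{Smoothness}]\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz. All nodes start at a common point $x^{(0)}$, and $f(x^{(0)})-\inf f\le\Delta$.
\end{assumption}

\noindent\textbf{Gradient oracle class.} The class $\mathcal O_{\sigma^2}$ contains the random vector fields $\nabla F(\cdot;\xi_i)$ that obey the following condition.

\begin{assumption}[\textsc{Gradient oracles}]\label{ass:g}
For all $x$ and $i$, $\EE[\nabla F(x;\xi_i)]=\nabla f_i(x)$ and $\EE\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$. Every oracle call uses a fresh independent sample.
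\end{assumption}

\noindent\textbf{Algorithm class.} The class $\mathcal A_W$ contains the linear-spanning algorithms that communicate through $W$. To be precise, place the origin at $x^{(0)}$. Each node has a \emph{memory}, which is a subspace of $\RR^d$ and is initially $\{0\}$. In one iteration, each node $i$ first queries its oracle at a point of its memory and adds the answer to the memory. It then adds the memories of all nodes $j$ with $w_{ij}>0$, all nodes doing so simultaneously. The output $\hat x^{(K)}$ is any point in the span of all memories after $K$ iterations. Allowing a fixed number of queries and exchanges per iteration only multiplies $K$ by a constant.

\subsection{The bound}

\begin{theorem}[\textsc{Lower bound}]\label{thm:lower}
Let $n\ge2$, $K\ge1$, $\sigma\ge0$, and $0<\tilde\beta\le1-1/n$. Let $W$ be the matrix of Proposition~\ref{prop:matrix}, so that $\beta_\pi=\tilde\beta$ and $\ln\kappa_\pi\ge n(1-\beta_\pi)/2$. There are losses in $\mathcal F_{\Delta,L}$ and oracles in $\mathcal O_{\sigma^2}$ on which every algorithm in $\mathcal A_W$ satisfies
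\begin{equation}\label{eq:lower}
\EE\|\nabla f(\hat x^{(K)})\|^2\ge10^{-5}\min\left\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\tilde\beta\,\frac{(1+\ln\kappa_\pi)L\Delta}{(1-\beta_\pi)K}\right\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Comparison with the original statement.}
Theorem~1 of \cite{LHXY} is the case $\tilde\beta=\Omega(1)$. That statement leaves implicit that $K$ is not too small, and its proof takes $K\ge n$. The cap $L\Delta$ makes the restriction explicit. It is unavoidable, because $\|\nabla f(x^{(0)})\|^2\le2L\Delta$. Once $K\ge\max\{n,\sigma^2/(nL\Delta)\}$, the second entry of the minimum is at most $4L\Delta$, and \eqref{eq:lower} has the order \eqref{eq:optimal}.

\section{Push-DIGing algorithms}

\subsection{Vanilla Push-DIGing}
Let $\vx^{(0)}=\one(x^{(0)})^\top$ and $\vw^{(k)}:=(V^{(k)})^{-1}\vx^{(k)}$, and let $\vg^{(k)}$ have rows $\nabla F(w_i^{(k)};\xi_i^{(k)})^\top$. Starting from $\vy^{(0)}=\vg^{(0)}$, \pushdg{} iterates
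\begin{equation}\label{eq:alg}
\vx^{(k+1)}=W\big(\vx^{(k)}-\gamma\vy^{(k)}\big),\qquad
\vy^{(k+1)}=W\big(\vy^{(k)}+\vg^{(k+1)}-\vg^{(k)}\big).
\end{equation}
Let $Y$ be any upper bound on $\rms{\vy^{(0)}}$, and put
\[
N:=K+1,\qquad \mathcal E_K:=\frac1N\sum_{k=0}^K\EE\|\nabla f(\bar x^{(k)})\|^2 .
\]

\begin{theorem}[\textsc{Convergence of Push-DIGing}]\label{thm:push}
Under Assumptions~\ref{ass:W}--\ref{ass:g}, every step size $0<\gamma\le\gamma_0:=\min\big\{\frac1{2L},\frac{(1-\beta_\pi)^2}{8L\kappa_\pi\beta_\pi^2}\big\}$ gives
\begin{equation}\label{eq:master}
\mathcal E_K\le\frac{2\Delta}{\gamma N}+\frac{2\gamma L\sigma^2}{n}+C\gamma^2,
\qquad C:=\frac{48L^2\kappa_\pi^2\beta_\pi^2}{(1-\beta_\pi)^3}\Big(4\beta_\pi^2\sigma^2+\frac{Y^2}{N}\Big).
\end{equation}
In particular, $\gamma=\min\big\{\gamma_0,(\frac{n\Delta}{L\sigma^2N})^{1/2},(\frac{\Delta}{CN})^{1/3}\big\}$ gives
\begin{equation}\label{eq:rate}
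\mathcal E_K\lesssim\frac{\sigma\sqrt{L\Delta}}{\sqrt{nN}}
+\frac{(\kappa_\pi\beta_\pi^2\sigma L\Delta)^{2/3}}{(1-\beta_\pi)N^{2/3}}
+\frac{(\kappa_\pi\beta_\pi YL\Delta)^{2/3}}{(1-\beta_\pi)N}
+\frac{\kappa_\pi\beta_\pi^2L\Delta}{(1-\beta_\pi)^2N}+\frac{L\Delta}{N}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:diging}.

\medskip\noindent\textbf{Comparison with the original statement.}
Treat $L$, $\Delta$, and $Y$ as constants, as \cite{LHXY} does. Since $(\kappa_\pi\beta_\pi)^{2/3}/(1-\beta_\pi)\le1+\kappa_\pi\beta_\pi/(1-\beta_\pi)^2$, the bound \eqref{eq:rate} becomes
\[
\mathcal E_K=O\left(\frac{\sigma}{\sqrt{nK}}+\frac{\kappa_\pi^{2/3}\beta_\pi^{4/3}\sigma^{2/3}}{(1-\beta_\pi)K^{2/3}}+\frac{\kappa_\pi\beta_\pi}{(1-\beta_\pi)^2K}+\frac1K\right).
\]
This implies \eqref{eq:old}. The appendix of \cite{LHXY} specifies a particular step size and records a finer dependence on $Y$. Appendix~\ref{app:detail} covers both, and is not needed for Theorems~\ref{thm:lower}--\ref{thm:mg}.

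\medskip\noindent\textbf{Transient time.}
For fixed $\sigma>0$, the first term dominates after $O(n^3\kappa_\pi^4/(1-\beta_\pi)^6)$ iterations.

\subsection{MG-Push-DIGing}
The method \mgpushdg{} of \cite{LHXY} runs \eqref{eq:alg} with $W^R$ in place of $W$, also in the weights $v^{(k)}$, and averages $R$ samples in each stochastic gradient. With $T:=(K+1)R$, it uses at most $T$ samples per node and $2T$ communication rounds. We take $Y^2=n^{-1}\sum_i\EE\|\nabla F(x^{(0)};\xi_i)\|^2$, which bounds $\rms{\vy^{(0)}}^2$ for every $R$.

\begin{theorem}[\textsc{Convergence of MG-Push-DIGing}]\label{thm:mg}
Let Assumptions~\ref{ass:W}--\ref{ass:g} hold, and let $R\ge(1+\ln\kappa_\pi+\frac12\ln n)/(1-\beta_\pi)$ be an integer. With the step size that Theorem~\ref{thm:push} assigns to the matrix $W^R$ and the variance $\sigma^2/R$,
\begin{equation}\label{eq:mg}
\mathcal E_K\lesssim\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{R\,\big(L\Delta+\kappa_\pi^2\beta_\pi^{2R}Y^2\big)}{T},
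\qquad\text{and}\qquad \kappa_\pi^2\beta_\pi^{2R}\le\frac1n .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:mg}.

\medskip\noindent\textbf{Near-optimality.}
The choice in \cite{LHXY} is
\[
R=\left\lceil\frac{(1+\sqrt{7\ln\kappa_\pi})^2+(1+\sqrt{2\ln n})^2}{1-\beta_\pi}\right\rceil\lesssim\frac{(1+\ln\kappa_\pi)(1+\ln n)}{1-\beta_\pi},
\]
and it meets our condition. That paper treats the initial gradients as a constant. With the same convention, \eqref{eq:mg} is its Theorem~3:
\begin{equation}\label{eq:mg2}
\mathcal E_K=\widetilde O\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{(1+\ln\kappa_\pi)L\Delta}{(1-\beta_\pi)T}\right).
\end{equation}
The convention can be avoided. Let $\Lambda:=\ln(n+Y^2/(L\Delta))$ and $R=\lceil(1+\ln\kappa_\pi+\Lambda/2)/(1-\beta_\pi)\rceil$. Then $\kappa_\pi^2\beta_\pi^{2R}Y^2\le L\Delta$, so \eqref{eq:mg2} holds for every $Y$ with hidden factor $O(1+\Lambda)$.

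\section{Conclusion}
The optimal rate found in \cite{LHXY} has a short elementary proof. The upper bound follows from a closed form for the unnormalized iterates and one push-sum estimate. The lower bound follows from one chain, along which progress is limited both by communication and by noise. We do not know whether the remaining powers of $\kappa_\pi$ in \eqref{eq:rate} are necessary for vanilla \pushdg.

\appendix

\section{Proof of Lemma~\ref{lem:push}}\label{app:push}
In all appendices we abbreviate $\beta=\beta_\pi$, $\kappa=\kappa_\pi$, and $\delta=1-\beta_\pi$.

Write $V=V^{(k)}$ and $B=W-\pi\one^\top$, so that $B^m=W^m-\pi\one^\top$ for $m\ge1$. Since $W\ge0$ and $\one\ge\pi/\overline\pi$ entrywise, we have $v^{(k)}\ge\pi/\overline\pi$. Hence, for every $m\ge1$,
\[
\|V^{-1}B^m\|\le\|V^{-1}\Pi^{1/2}\|\,\beta^m\,\|\Pi^{-1/2}\|\le\frac{\overline\pi}{\sqrt{\underline\pi}}\,\beta^m\,\frac1{\sqrt{\underline\pi}}=\kappa\beta^m .
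\]
Using $JW^m=J=V^{-1}W^kJ$ and then $\pi\one^\top J=\pi\one^\top$, we get
\[
P^{(k)}W^m=V^{-1}(W^m-W^kJ)=V^{-1}B^m-V^{-1}B^kJ .
\]
For $m=k$ this matrix annihilates $\one$. For $m\le k$ its norm is at most $\kappa\beta^m+\kappa\beta^k\le2\kappa\beta^m$. \qed

\section{Convergence of \pushdg}\label{app:diging}
Multiplying \eqref{eq:alg} by $\one^\top/n$ gives $\bar y^{(k)}=\bar g^{(k)}$ and $\bar x^{(k+1)}=\bar x^{(k)}-\gamma\bar g^{(k)}$. Put $\eta:=\gamma L\le1/2$ and
\[
X_k:=\rms{\vw^{(k)}-J\vx^{(k)}}=\rms{P^{(k)}\vx^{(k)}},\qquad D_k:=\big(\EE\|\bar g^{(k)}\|^2\big)^{1/2}.
\]
All second moments are finite, by induction on $k$, and $X_0=0$. We regard such sequences as vectors indexed by $0\le k\le K$.

\begin{lemma}\label{lem:consensus}
Under the hypotheses of Theorem~\ref{thm:push}, $L^2\|X\|^2\le NC\gamma^2+\eta^2\|D\|^2$.
\end{lemma}

\begin{proof}
(Step 1: closed form.) Unrolling the recursion for $\vy$ gives, for $0\le j<k$,
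\[
W^{k-j}\vy^{(j)}=W^k\vg^{(0)}+\sum_{l=1}^{j}W^{k-l+1}\big(\vg^{(l)}-\vg^{(l-1)}\big).
\]
Substituting this into $\vx^{(k)}=W^k\vx^{(0)}-\gamma\sum_{j<k}W^{k-j}\vy^{(j)}$ proves \eqref{eq:closed}. By Lemma~\ref{lem:push}, $P^{(k)}W^k\vx^{(0)}=0$, so
\begin{equation}\label{eq:error}
P^{(k)}\vx^{(k)}=-\gamma kP^{(k)}W^k\vg^{(0)}-\gamma\sum_{l=1}^{k-1}A_{k,l}\big(\vg^{(l)}-\vg^{(l-1)}\big),\qquad A_{k,l}:=(k-l)P^{(k)}W^{k-l+1}.
\end{equation}
Every power of $W$ here is at most $k$. The same lemma therefore gives
\[
\|A_{k,l}\|\le a_{k-l},\quad\text{where } a_m:=2\kappa m\beta^{m+1},\qquad\text{and}\qquad \rms{kP^{(k)}W^k\vg^{(0)}}\le u_k:=2\kappa k\beta^kY .
\]
From $\sum_m m\beta^m=\beta/\delta^2$, from $\sum_m m^2\beta^{2m}=\beta^2(1+\beta^2)/(1-\beta^2)^3\le\beta^2/\delta^3$, and from $\gamma\le\gamma_0$, we have
\begin{equation}\label{eq:sums}
\eta\sum_{m\ge1}a_m\le\frac14,\qquad \sum_{m\ge1}a_m^2\le\frac{4\kappa^2\beta^4}{\delta^3},\qquad \|u\|^2\le\frac{4\kappa^2\beta^2Y^2}{\delta^3}.
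\end{equation}

(Step 2: noise and drift.) Write $\vg^{(l)}=\nabla f(\vw^{(l)})+\veps^{(l)}$. The $\veps^{(l)}$ are martingale differences with $\rms{\veps^{(l)}}\le\sigma$, and the $A_{k,l}$ are deterministic. So each of the sums $\sum_lA_{k,l}\veps^{(l)}$ and $\sum_lA_{k,l}\veps^{(l-1)}$ has orthogonal terms, and the norm of their difference is at most
\[
2\sigma\Big(\sum_m a_m^2\Big)^{1/2}\le s:=\frac{4\kappa\beta^2\sigma}{\delta^{3/2}} .
\]
For the exact gradients, smoothness and the triangle inequality give
\[
\rms{\nabla f(\vw^{(l)})-\nabla f(\vw^{(l-1)})}\le L\rms{\vw^{(l)}-\vw^{(l-1)}}\le L(X_l+X_{l-1}+\gamma D_{l-1}).
\]
Taking norms in \eqref{eq:error} now yields
\begin{equation}\label{eq:pointwise}
X_k\le\gamma(u_k+s)+\eta\sum_{l=1}^{k-1}a_{k-l}\,(X_l+X_{l-1}+\gamma D_{l-1}).
\end{equation}

(Step 3: summation.) Convolution with $(a_m)$ multiplies the Euclidean norm of a sequence by at most $\sum_ma_m$. By \eqref{eq:sums} and \eqref{eq:pointwise},
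\[
\|X\|\le\gamma\|u\|+\gamma s\sqrt N+\tfrac14\big(2\|X\|+\gamma\|D\|\big).
\]
Move $\|X\|/2$ to the left and square to get $\|X\|^2\le12\gamma^2(\|u\|^2+s^2N)+\frac34\gamma^2\|D\|^2$. Finally, $12L^2(\|u\|^2+s^2N)\le NC$ by \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:push}]
Let $h^{(k)}:=n^{-1}\sum_i\nabla f_i(w_i^{(k)})$, which is the mean of $\bar g^{(k)}$ given the past. Put
\[
\Phi_k:=\EE f(\bar x^{(k)})-\inf f,\qquad G_k:=\big(\EE\|\nabla f(\bar x^{(k)})\|^2\big)^{1/2},\qquad H_k:=\big(\EE\|h^{(k)}\|^2\big)^{1/2}.
\]
Assumptions~\ref{ass:f} and~\ref{ass:g} give
\begin{equation}\label{eq:bias}
\EE\|h^{(k)}-\nabla f(\bar x^{(k)})\|^2\le L^2X_k^2,\qquad D_k^2\le H_k^2+\sigma^2/n .
\end{equation}
Since $f$ is $L$-smooth,
\begin{equation}\label{eq:descent}
\frac2\gamma(\Phi_{k+1}-\Phi_k)\le-2\,\EE\langle\nabla f(\bar x^{(k)}),h^{(k)}\rangle+\eta D_k^2\le-G_k^2-H_k^2+L^2X_k^2+\eta D_k^2 .
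\end{equation}
Sum over $0\le k\le K$ and apply Lemma~\ref{lem:consensus}. Then use \eqref{eq:bias} and $\eta+\eta^2\le2\eta\le1$:
\[
\|G\|^2\le\frac{2\Delta}\gamma+NC\gamma^2+(\eta+\eta^2)\|D\|^2-\|H\|^2\le\frac{2\Delta}\gamma+NC\gamma^2+\frac{2\eta N\sigma^2}{n}.
\]
Dividing by $N$ proves \eqref{eq:master}. For the stated step size, the right side of \eqref{eq:master} is at most
\[
\frac{2\Delta}{\gamma_0N}+\frac{4\sigma\sqrt{L\Delta}}{\sqrt{nN}}+3C^{1/3}\Big(\frac\Delta N\Big)^{2/3},
\]
which gives \eqref{eq:rate}.
\end{proof}

\section{Convergence of \mgpushdg}\label{app:mg}
The matrix $W^R$ has the same $\pi$ and $\kappa$ as $W$. Its parameter $\hat\beta$ satisfies
\[
\hat\beta\le\beta^R\le e^{-R\delta}\le\frac1{e\kappa\sqrt n}.
\]
In particular, $1-\hat\beta\ge1/2$ and $\kappa\hat\beta^2\le1/\sqrt n$. Apply \eqref{eq:rate} with $\hat\beta$, with variance $\sigma^2/R$, and with $N=T/R$. Writing $U:=\sigma\sqrt{L\Delta/(nT)}$, we obtain
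\[
\mathcal E_K\lesssim U+U^{2/3}\Big(\frac{L\Delta}N\Big)^{1/3}+\frac{(L\Delta)^{2/3}(\kappa^2\beta^{2R}Y^2)^{1/3}}{N}+\frac{L\Delta}N .
\]
The inequality $a^{2/3}b^{1/3}\le a+b$, applied to the two middle terms, gives \eqref{eq:mg}. \qed

\section{Proof of Proposition~\ref{prop:matrix}}\label{app:matrix}
Let $e_1,\dots,e_n$ be the standard basis, and let $S$ be the cyclic shift with $Se_i=e_{i+1}$ and $Se_n=e_1$. For $0<q<1$, put
\[
W:=qS+(1-q)e_1\one^\top .
\]
This matrix is column-stochastic. It is primitive, because its graph has a cycle through all nodes and a loop at node $1$. Each node $i\ge2$ receives only from node $i-1$. Hence $\pi_i=q\pi_{i-1}$ and $\kappa=q^{-(n-1)}$.

In the inner product of $\|\cdot\|_\pi$, the matrix $I-\pi\one^\top$ is the orthogonal projection onto $\{z:\one^\top z=0\}$. Since $W-\pi\one^\top=W(I-\pi\one^\top)$, the number $\beta$ is the norm of $W$ on this subspace. There $Wz=qSz$, and so
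\[
\|Wz\|_\pi^2=q\sum_{i<n}\frac{z_i^2}{\pi_i}+q^{n+1}\frac{z_n^2}{\pi_n}\le q\|z\|_\pi^2 .
\]
If $n\ge3$, equality holds at $z=e_1-e_2$, and we choose $q=\tilde\beta^2$. If $n=2$, then $Wz=-qz$ on the subspace, and we choose $q=\tilde\beta$.

In both cases $\beta=\tilde\beta$ and $\delta\le\ln(1/q)\le2\delta/\beta$. Thus $n\delta/2\le\ln\kappa\le2n\delta/\beta$. The last claim follows because $1/\delta\le n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\psi(s)$ equal $0$ for $s\le0$, equal $6s^2-4s^3$ for $0\le s\le1$, and equal $2$ for $s\ge1$. With $\rho(z):=\sqrt{1+z^2}$, define
\[
\ell(s,t):=\rho(\psi(s)-t)-\psi(s).
\]

\begin{lemma}\label{lem:link}
The function $\ell$ has the following properties.
\begin{enumerate}
\item It is $34$-smooth, $\ell\ge-1$, and $\ell(0,0),\ell(1,0)\le1$.
\item $\nabla\ell(0,0)=0$, and $|\partial_t\ell|\le1$ everywhere.
\item $\partial_s\ell\le0$ everywhere, and $\partial_t\ell(s,t)\le-1/\sqrt2$ when $s\ge1>t$.
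\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\le\psi'\le3$, $|\psi''|\le12$ for $s\ne0,1$, $|\rho'|\le1$, and $0<\rho''\le1$. With $\rho'$ and $\rho''$ evaluated at $\psi(s)-t$,
\[
\partial_s\ell=-(1-\rho')\psi'(s),\qquad\partial_t\ell=-\rho' .
\]
Statements 2 and 3 follow from $\psi'(0)=\rho'(0)=0$ and $\rho'(1)=1/\sqrt2$. The gradient is continuous. Off the lines $s=0$ and $s=1$, the Hessian is $\rho''\,(\psi',-1)^\top(\psi',-1)-\mathrm{diag}\big((1-\rho')\psi'',0\big)$, whose norm is at most $10+24$. Finally, $\rho\ge1$, $\psi\le2$, $\ell(0,0)=1$, and $\ell(1,0)=\sqrt5-2$.
\end{proof}

Let $\prog(x)$ be the index of the last non-zero coordinate of $x$, with $\prog(0)=0$. The theorem is proved in three steps.

\medskip\noindent(Step 1: the instance.) Set
\[
\mu:=\min\Big\{\frac{8K}n,\frac{\sqrt{nKL\Delta}}{\sigma}\Big\},\qquad d:=\lceil\mu\rceil+1,\qquad \epsilon:=\sqrt{\frac{L\Delta}{204\,d}},\qquad\lambda:=\frac{102\,\epsilon}L .
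\]
With the convention $[x]_0:=\lambda$, define the \emph{links} $\ell_j(x):=\epsilon\lambda\,\ell([x]_{j-1}/\lambda,[x]_j/\lambda)$ for $1\le j\le d$. Let $m:=\lceil n/3\rceil$, so that $2m\le n$. Put
\[
f_i:=\frac nm\sum_{j\text{ odd}}\ell_j\quad\text{for } i\le m,\qquad f_i:=\frac nm\sum_{j\text{ even}}\ell_j\quad\text{for } i>n-m,
\]
and $f_i:=0$ for the other nodes. Then $f=\sum_j\ell_j$. Links of equal parity involve disjoint coordinates. By Lemma~\ref{lem:link}(1), each $f_i$ is therefore smooth with constant $3\cdot34\,\epsilon/\lambda=L$, and $f(0)-\inf f\le2d\epsilon\lambda=\Delta$.

Let $r=\prog(x)$. By Lemma~\ref{lem:link}(2), every link $j\ge r+2$ has zero gradient at $x$. Hence $\prog(\nabla f_i(x))\le r+1$. Moreover, coordinate $r+1$ of $\nabla f_i(x)$ has modulus at most $3\epsilon$, and it vanishes unless node $i$ holds link $r+1$.

The oracle returns $\nabla f_i(x)$ with this coordinate, if $r<d$, multiplied by $\xi/p$. Here $\xi$ is a Bernoulli variable with mean $p:=9\epsilon^2/(9\epsilon^2+\sigma^2)$. The oracle is unbiased, and its variance is at most $9\epsilon^2(1-p)/p=\sigma^2$. In summary:
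\begin{quote}
$(*)$ A query of progress $r$ returns progress at most $r+1$. It returns progress $r+1$ only if the node holds link $r+1$ and $\xi=1$.
\end{quote}

\noindent(Step 2: progress is slow.) The progress of a node is the largest progress of a vector in its memory. Let $r_k$ be the largest progress of any node after $k$ iterations. We bound $r_K$ in two ways.

First, by $(*)$, $r_K$ is at most the number of the $nK$ samples that equal $1$. So $\EE[r_K]\le nKp$.

Second, the nodes holding even links are $m+\tau,\dots,n$, where $\tau:=n-2m+1\ge\max\{1,(n-1)/3\}\ge n/4$. Suppose that $r_k\le2j$. We claim that, for $0\le t\le\tau$, after $t$ more iterations all nodes have progress at most $2j+1$ and the nodes $i>m+t$ have progress at most $2j$.

This is clear for $t=0$. Suppose it holds for some $t<\tau$. The nodes $i>m+t$ hold no odd link, and the nodes $i\le m+t$ hold no even link. By $(*)$, the next queries preserve both bounds. In the exchange that follows, a node $i>m+t+1$ hears only from node $i-1>m+t$. This proves the claim for $t+1$.

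Thus $r_k\le2j$ implies $r_{k+\tau}\le2j+1$. Starting from $r_0=0$, we get $r_K\le2\lceil K/\tau\rceil-1<8K/n+1$.

If $\mu=8K/n$, the second bound gives $r_K<d$ surely. Otherwise $d^2\ge nKL\Delta/\sigma^2$, and the first bound with Markov's inequality gives
\[
\mathbb P(r_K\ge d)\le\frac{nKp}d\le\frac{9nKL\Delta}{204\,\sigma^2d^2}\le\frac12 .
\]
In either case $[\hat x^{(K)}]_d=0$ with probability at least $1/2$.

\medskip\noindent(Step 3: the gradient is large.) Suppose $[x]_d=0$, and let $j\ge1$ be the first index with $[x]_j<\lambda$. Then $[x]_{j-1}\ge\lambda$. By Lemma~\ref{lem:link}(3), link $j$ contributes at most $-\epsilon/\sqrt2$ to $\partial_jf(x)$, and link $j+1$, if present, contributes at most $0$. Hence $\|\nabla f(x)\|^2\ge\epsilon^2/2$. Since $d\le3\max\{1,\mu\}$ and $9/\mu\ge n/K+\sigma/\sqrt{nKL\Delta}$, Step 2 gives
\[
\EE\|\nabla f(\hat x^{(K)})\|^2\ge\frac{\epsilon^2}4=\frac{L\Delta}{816\,d}\ge\frac1{816\cdot27}\min\Big\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\frac{nL\Delta}K\Big\}.
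\]
Proposition~\ref{prop:matrix} gives $n\ge\tilde\beta(1+\ln\kappa)/(3\delta)$, and $816\cdot81<10^5$. This proves \eqref{eq:lower}. \qed

\section{The detailed form of the original upper bound}\label{app:detail}
Theorem~4 in the appendix of \cite{LHXY} restates \eqref{eq:old} with an explicit step size and an explicit initialization term. We recover both, up to constant factors.

\medskip\noindent\textbf{The step size.}
In this paragraph $L$, $\Delta$, and $\EE\|\vy^{(0)}\|_F^2$ count as constants, as in \eqref{eq:old}. Replace $K$ by $N$ in \eqref{eq:old}. Call its first two terms $U_1$ and $U_2$, and call the sum of the last two $U_3$. The step size of \cite{LHXY} is $\gamma=1/\sum_{i=1}^6\gamma_i^{-1}$, where $\gamma_5=\delta^2/(40L\kappa^7\beta)$, $\gamma_6=1/(2L)$, and
\[
\frac1{\gamma_1N}\asymp U_1,\quad\frac1{\gamma_2N}\asymp U_2,\quad
\frac1{\gamma_3N}\asymp\Big(\frac{\kappa^8\beta^4\sigma^2}{n^2\delta^4N^4}\Big)^{1/5}\le U_1^{2/5}U_3^{3/5},\quad
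\frac1{\gamma_4N}\asymp\frac{(\kappa^2\beta/\delta)^{2/3}}N\le U_3 .
\]
Here we have restored a factor $\sigma^2$ that is missing from the printed denominator of $\gamma_2$.

Since $\gamma\le\min\{\gamma_5,\gamma_6\}\le\gamma_0$, the bound \eqref{eq:master} applies. Its first term is $O(U_1+U_2+U_3)$. Its second term is $O(U_1)$, because $\gamma\le\gamma_1$. The two parts of $C\gamma^2$ are $O(U_2)$ and $O(1/N)$, because $\gamma\le\gamma_2$ and $\gamma\le\gamma_5$. So \eqref{eq:old} also holds for this step size.

\medskip\noindent\textbf{The initialization term.}
Each term of \eqref{eq:rate}, except the third, is at most an absolute constant times a term of \cite[Theorem~4]{LHXY}. The counterpart of the third term is $(\kappa^2\beta YL\Delta/\delta)^{2/3}/N$, which has $\delta^{-2/3}$ in place of $\delta^{-1}$. The next bound, tuned as in Theorem~\ref{thm:push} with $C'$ in place of $C$, replaces our third term by $(\kappa\beta YL\Delta/\delta)^{2/3}/N$ and leaves the others unchanged. Its proof absorbs a summable error through the function gap, a device also used in \cite{LCLY}.

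\begin{proposition}
Under Assumptions~\ref{ass:W}--\ref{ass:g}, every $0<\gamma\le\gamma_0$ gives
\[
\mathcal E_K\le\frac{4\Delta}{\gamma N}+\frac{4\gamma L\sigma^2}n+C'\gamma^2,\qquad C':=512L^2\kappa^2\beta^2\Big(\frac{\beta^2\sigma^2}{\delta^3}+\frac{Y^2}{\delta^2N}\Big).
\]
\end{proposition}

\begin{proof}
We use the notation of Appendix~\ref{app:diging}. Write \eqref{eq:pointwise} as $X\le\Gamma X+\gamma(u+s\one+\Gamma'D)$, where $\Gamma$ and $\Gamma'$ are non-negative and strictly lower triangular. By \eqref{eq:sums}, their norms on both $\ell_1$ and $\ell_2$ are at most $1/2$ and $1/4$, respectively. So $(I-\Gamma)^{-1}=\sum_j\Gamma^j$ is non-negative and lower triangular, with norms at most $2$. Hence $LX\le b+c$, where
\[
b:=\eta(I-\Gamma)^{-1}u,\qquad c:=\eta(I-\Gamma)^{-1}(s\one+\Gamma'D).
\]
For every $M\le N$, these sequences satisfy
\[
\|b\|_1\le\frac{4\eta\kappa\beta Y}{\delta^2},\qquad 2\sum_{k<M}c_k^2\le16\eta^2s^2N+\eta^2\sum_{k<M}D_k^2 .
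\]
Put $\theta:=2\eta\le1$. Expanding $h^{(k)}$ around $\nabla f(\bar x^{(k)})$ and using \eqref{eq:bias}, we get
\begin{align*}
-2\,\EE\langle\nabla f(\bar x^{(k)}),h^{(k)}\rangle+\theta H_k^2
&\le-(2-\theta)G_k^2+2(1-\theta)G_k(b_k+c_k)+\theta(b_k+c_k)^2\\
&\le-G_k^2+2G_kb_k+4\eta b_k^2+2c_k^2 .
\end{align*}
Let $\Phi^*:=\max_{0\le k\le N}\Phi_k$. Smoothness gives $G_k^2\le2L\Phi^*$, so $2\sum_kG_kb_k\le\Phi^*/\gamma+2\eta\|b\|_1^2$. Now sum the first inequality of \eqref{eq:descent} over $k<M$, and use $(\eta+\eta^2)D_k^2\le\theta H_k^2+2\eta\sigma^2/n$. For all $0\le M\le N$, this yields
\[
\frac{2\Phi_M}\gamma+\sum_{k<M}G_k^2\le\frac{\Phi^*}\gamma+Q,\qquad
Q:=\frac{2\Delta}\gamma+\frac{2\eta N\sigma^2}n+16\eta^2s^2N+6\eta\|b\|_1^2 .
\]
Choosing $M$ with $\Phi_M=\Phi^*$ gives $\Phi^*/\gamma\le Q$. Choosing $M=N$ then gives $\mathcal E_K\le2Q/N$.

Finally, $\eta\le2\delta^2$. This follows from $\eta\le1/2$ when $\beta\le1/2$, and from $\eta\le\delta^2/(8\beta^2)$ otherwise. Hence $12\eta\|b\|_1^2\le384\eta^2\kappa^2\beta^2Y^2/\delta^2$. Together with $32s^2=512\kappa^2\beta^4\sigma^2/\delta^3$, this proves the claim.
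\end{proof}

\end{document}
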